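# Sharp Thresholds for Learning the Interference Graph of a Wireless Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The access points of a carrier-sensing network reveal which of them interfere through the pattern of their transmissions. Yang, Draper and Nowak showed that, at a fixed traffic intensity $p$, order $d^2\log n$ passive observations are necessary and sufficient to learn the direct interference graph of $n$ access points with maximum degree $d$. We find the leading constant and the dependence on $p$. Let $q=(1-(1-p)^d)/d$. For $2\le d\le n/2$, the minimax number of observations is $(2+o(1))q^{-2}\log n$ whenever $q\to0$, and it saturates for larger $d$. If $q\log n\to0$ and $d=o(n)$, we obtain the exact limit of the minimax error probability in the critical window. For fixed $d$ and $p$, we show that pairwise elimination is optimal up to one unit of degree.

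We also settle the order of the observation period when each access point has up to $s$ hidden interferers, each causing failures with probability at least $\rho\le1/2$. For $d+s\le\sqrt n$ it is $(d+1/p)(d+s+1/p)\log n/(\rho(1-p)^s)$. The previously stated upper bound lacks the term linear in $s$, and we show that it is false for large $s$.

## I. Introduction

Channel assignment, power control and scheduling all depend on knowing which transmitters interfere. Probing for this information consumes airtime. Passive methods such as PIE [2] watch ordinary traffic instead, and their cost is the length of the observation period.

Yang, Draper and Nowak [1] introduced a statistical model for this cost. There are $n$ access points (APs), each of which has a packet with probability $p$ and can sense at most $d$ others. Their estimator of the direct interference graph deletes an edge whenever its endpoints transmit together. They proved that about $2(d+1)^2p^{-2}\log n$ observations suffice. They also proved that $\alpha d^2\log n/(2+1/(1-p))$ observations do not, for $\alpha<1/8$. To our knowledge these are the best bounds available for the model. For large $d$ they differ by a factor of at least about $48/p^2$, and their ratio is unbounded as $p\to0$ or $p\to1$.

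We close this gap to a factor $1+O(\min\{p,1/d\})+o(1)$, uniformly in $p$ and $d$. We then determine the minimax error probability near the threshold, and show that the estimator of [1] is nearly optimal on every individual graph when $p$ is small. For hidden interference we give bounds that match in all parameters. These correct Theorem 3 of [1].

The closest later work concerns reconstruction from maximal independent set queries. Konrad, O'Sullivan and Traistaru [3] apply the same elimination rule to random queries of density $1/(d+1)$ and obtain $O(d^2\log n)$ queries. Their argument gives the correct order of our upper bound when $p\le 1/(d+1)$. Michel and Scott [4] prove a lower bound of $\Omega(d^2\log(n/d))$ for nonadaptive queries. Their oracle is adversarial, so this bound does not cover random back-off. Bresler, Gamarnik and Shah [5] analyze elimination for the hard-core model, where the observation period is exponential in $d$. None of these works determines a leading constant.

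The problem is also related to group testing [6], where elimination and minimum hitting sets correspond to the COMP and smallest-satisfying-set decoders. From that literature we borrow the union bound organized by overlap with the true set [7]. The model, both estimators, and the idea of adding an edge between two cliques come from [1]. We also use the first-in-its-neighborhood argument behind the Caro–Wei bound [8], the $\chi^2$ change of measure [9], Poisson approximation [10], and Harris's inequality [11].

Logarithms are natural. Vectors are bold, and $\mathbf X_{\mathcal U}$ is the restriction of $\mathbf X$ to a set $\mathcal U$. We write $G+e$ for $G$ with the edge $e$ added, and $\chi^2(P\|P')=\sum_x P(x)^2/P'(x)-1$. The symbol $\asymp$ hides only absolute constants.

Section II describes the model and Section III states the results. Section IV compares the bounds numerically, and Section V concludes. The proofs are in the appendices.

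## II. Problem Formulation

### A. Protocol and Interference Graph

The APs form a set $\mathcal V$ of size $n$. The undirected *direct interference graph* $G_D$ joins APs that sense each other, and $\mathcal N_j$ is the neighborhood of $j$. Time is divided into sessions. In each session the backlogged APs are considered in order of their back-off times, and each transmits unless one of its neighbors is already transmitting. We set $X_j=1$ if $j$ transmits and $X_j=0$ otherwise.

Each AP $j$ also has a set $\mathcal S_j\subseteq\mathcal V\setminus(\mathcal N_j\cup\{j\})$ of *hidden interferers*. These sets define the directed graph $G_H$. The feedback is $Y_j=1$ for a successful transmission, $Y_j=0$ for a failed one, and $Y_j=\varnothing$ if $j$ is silent.

### B. Inference Problem and Algorithms

We observe $k$ sessions. Estimators may be randomized and may know all the numerical parameters.

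Let $\mathcal G_d$ be the class of graphs on $\mathcal V$ with maximum degree at most $d$. The minimax error for estimating $G_D$ from the transmission patterns is
$$R_D(k)=\min_{\hat G}\max_{G\in\mathcal G_d}\mathbb P(\hat G\ne G;G).$$
Let $k_D(\delta)$ be the least $k$ with $R_D(k)\le\delta$. Let $k_H(\delta)$ be the least $k$ for which some estimator recovers $G_H$ from patterns and feedback, with error at most $\delta$, on every network satisfying Assumption 1 below.

We analyze the two algorithms of [1].

- *Elimination* outputs the pairs that never transmitted in the same session.
- *Minimum hitting set* outputs, for each $j$, a smallest set $\hat{\mathcal S}_j\subseteq\mathcal V\setminus\{j\}$ that contains a transmitting AP in every session with $Y_j=0$.

### C. Statistical Model

**Assumption 1.**

1. The observations $(\mathbf X,\mathbf Y)$ are i.i.d. across sessions. Each AP is backlogged independently with probability $p\in(0,1)$, and back-off times are i.i.d., continuous, and independent of the backlogs.
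2. For every $j$, $|\mathcal N_j|\le d$ and $|\mathcal S_j|\le s$.
3. $Y_j=0$ only if $j$ and some member of $\mathcal S_j$ transmit.
4. There is $\rho\in(0,1)$ such that, for all $i\in\mathcal S_j$ and $\mathcal U\subseteq\mathcal V\setminus\{i,j\}$,
$$\mathbb P(Y_j=0\mid X_i=X_j=1,\ \mathbf X_{\mathcal U}=\mathbf 0)\ge\rho .$$

This is the model of [1], where $\rho$ is called $p_{\min}$.

Only the order of the backlogged APs matters. We may therefore use independent uniform timers $T_j\in[0,1]$, with $j$ backlogged exactly when $T_j\le p$. Let $P_G$ be the law of $\mathbf X$ when $G_D=G$. For a nonadjacent pair $e=\{i,j\}$, put $\pi_e=P_G(X_i=X_j=1)$.

For real $a\ge1$, define
$$q_a=\int_0^p(1-t)^{a-1}\,dt=\frac{1-(1-p)^a}{a}.$$
For integer $a$, this is the probability that a given member of an isolated $a$-clique transmits. It decreases in $a$, and $q_1=p$. Since $1/q_a-a=a/((1-p)^{-a}-1)$ also decreases in $a$, we have, for $h\ge0$,
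$$\max\Big\{a,\frac1p\Big\}\le\frac1{q_a}\le a-1+\frac1p,\qquad \frac1{q_{a+h}}\le\frac1{q_a}+h.\tag{1}$$

## III. Main Results

We treat the direct graph in Sections III-A and III-B, and the hidden graph in Sections III-C and III-D.

### A. An Upper Bound for Determining $G_D$

**Theorem 1.** Let $n\ge2$ and $a=\min\{d+1,n/2\}$. For every $G_D\in\mathcal G_d$, elimination errs with probability at most $\binom n2(1-q_a^2)^k$.

The proof, in Appendix A, shows that $\pi_e\ge q_a^2$ for every nonadjacent pair. An AP needs to precede only its backlogged neighbors. A common neighbor of two APs is silenced by whichever of the two starts first.

**Remark.** Theorem 1 of [1] has $p/(d+1)$ in place of $q_a$, and the remark after it suggests that the scaling $d^2/p^2$ may be optimal. By (1), $(d+1/p)^2$ suffices. At $p=1/d$ this reduces $d^4\log n$ to $d^2\log n$.

### B. Minimax Lower Bounds for Determining $G_D$

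Our main theorem holds for every network size, degree bound and traffic intensity.

**Theorem 2.** Let $n\ge4$, $d\ge2$ and $0<\delta<1$. Put $b=\min\{d,\lfloor n/2\rfloor\}$ and $q=q_b$. Then
$$\frac{1}{q^2(1+10q)}\log\frac{(1-\delta)^2n^2}{9\delta}\ \le\ k_D(\delta)\ \le\ \left\lceil\frac{(1+q)^2}{q^2}\log\frac{n^2}{2\delta}\right\rceil .$$
In particular, let $\delta$ be fixed and $n\to\infty$. If $d\to\infty$ or $p\to0$, at any rate, then
$$k_D(\delta)=(2+o(1))\left(\frac{b}{1-(1-p)^b}\right)^2\log n .$$

For the lower bound, proved in Appendix B, we compare a union of cliques with all the graphs obtained by joining two cliques with an edge. Each such edge contributes a $\chi^2$ divergence of $q^2(1+O(q))$. To first order this is the probability of seeing its endpoints transmit together, so the rest of the data is of negligible use.

**Remark.** The threshold is $2p^{-2}\log n$ when $pd\to0$ and $d\le n/2$. It is $2d^2\log n$ when $pd\to\infty$ and $d\le n/2$. With no degree constraint and fixed $p$, it is $\frac12n^2\log n$.

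The next theorem gives finer information. Its first part includes the case of fixed $d$ and $p$.

**Theorem 3.** Let $n\to\infty$ with $2\le d=o(n)$ and arbitrary $p=p(n)\in(0,1)$. Suppose that
$$\binom n2(1-q_d^2)^k\to\mu\in(0,\infty).$$
Then $\liminf R_D(k)\ge1-e^{-\mu}$. If also $q_d\log n\to0$, then $R_D(k)\to1-e^{-\mu}$, and elimination attains this limit.

Thus, when $q_d\log n\to0$, the minimax error at $k=\lceil q_d^{-2}(\log\binom n2+c)\rceil$ tends to $1-\exp(-e^{-c})$ for each real $c$.

In the proof, given in Appendix C, we add many edges between the cliques. A nonadjacent pair that happens never to transmit together is then lost among the true edges.

**Corollary 1.** For fixed $d\ge2$, $p\in(0,1)$ and $\delta\in(0,1)$,
$$\frac{2\log n}{-\log(1-q_d^2)}-O(1)\ \le\ k_D(\delta)\ \le\ \frac{2\log n}{-\log(1-q_{d+1}^2)}+O(1).$$

**Remark.** Up to an additive constant, the lower bound for degree $d$ equals the guarantee of elimination for degree $d-1$. No estimator can gain more than one unit of degree over elimination.

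Elimination is also nearly optimal on each individual graph. The following is proved in Appendix D.

**Theorem 4.** Let $G$ be any graph and $0<\delta<1$. Suppose some estimator using $k$ sessions has error at most $\delta$ on $G$ and on every graph $G+e$. Then elimination with $\lceil k/(1-p)\rceil$ sessions has error at most $\delta/(1-\delta)^2$ on $G$.

### C. An Upper Bound for Determining $G_H$

**Theorem 5.** Let $s\ge1$ and $0<\delta<1$. Under Assumption 1, the minimum hitting set algorithm recovers $G_H$ with probability at least $1-\delta$ if
$$k\ge\frac{1}{\rho(1-p)^s\,q_{d+1}}\left(\frac{\log(2ns)}{q_{d+s}}+\frac{\log(n/\delta)}{q_{d+1}}\right).$$

The proof is in Appendix E. At most $(ns)^m$ competing sets omit exactly $m$ true interferers. The rate at which each is refuted grows linearly in $m$ at first, but levels off when $m$ reaches about $d+1/p$. This is why $q_{d+s}$ appears.

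### D. A Minimax Lower Bound for Determining $G_H$

**Theorem 6.** Let $d\ge2$, $s\ge1$, $0<\delta\le1/2$ and $L=\lfloor n/(2d+s+2)\rfloor\ge1$. Even if $G_D$ is known,
$$k_H(\delta)\ge\frac{\log(L/(4\delta))}{3\rho(1-p)^s\,q_{d+1}^2}\tag{2}$$
and
$$k_H(\delta)\ge\frac{1-\rho}{\rho(1-p)^s\,q_{d+1}}\,\log\left[(1-\delta)^2\binom{n-d-1}{s}\right].\tag{3}$$

The first bound is the cost of separating two APs with identical neighborhoods. The second is the cost of finding $s$ interferers when only the sessions in which all of them are silent are informative. Both are proved in Appendix F, along with the following consequence.

**Corollary 2.** Let $d\ge2$, $s\ge1$, $d+s\le\sqrt n$ and $\rho,\delta\le1/2$. For $n$ above an absolute constant and every $p\in(0,1)$,
$$k_H(\delta)\asymp\frac{d+1/p}{\rho(1-p)^s}\left[\Big(d+\frac1p\Big)\log\frac n\delta+s\log n\right].$$
If moreover $\delta$ is fixed, $\rho\to0$, $s\,q_{d+1}\to\infty$ and $s=n^{o(1)}$, then
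$$k_H(\delta)=(1+o(1))\frac{s\log n}{\rho(1-p)^s\,q_{d+1}}.$$

**Remark.** Theorem 3 of [1] implies that $(d+1)^2\log(ns/\delta)/(\rho p^2(1-p)^s)$ sessions suffice. This is incompatible with (3). Take $d=2$ and $p=\rho=1/2$, and fix $s$ and $\delta\le1/2$. The stated bound is $(72+o(1))2^s\log n$. Since $q_3=7/24$, inequality (3) requires $(24s/7-o(1))2^s\log n$ sessions, which is larger for every $s\ge22$.

The proof in [1] estimates the probability that $\hat{\mathcal S}_j$ survives all sessions as if this set had been fixed in advance. In fact it is selected using the data. Corollary 2 shows that the algorithm itself is nevertheless order optimal.

## IV. Numerical Comparison

The table lists the coefficient of $\log n$ in the bounds on $k_D(\delta)$ for fixed $d$, $p$ and $\delta\le1/2$. The entries are rounded evaluations of the formulas, not simulations. For the lower bound of [1] we let $\alpha\uparrow1/8$.

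| $d$ | $p$ | Lower, [1] | Lower, Cor. 1 | Upper, Cor. 1 | Upper, [1] |
|---|---|---|---|---|---|
| 6 | 0.5 | 1.1 | 73 | 99 | 391 |
| 6 | 0.1 | 1.4 | 327 | 359 | 9,800 |
| 30 | 0.5 | 28 | 1,800 | 1,920 | 7,690 |
| 30 | 0.1 | 36 | 1,960 | 2,080 | 192,000 |

## V. Conclusions

The time needed to learn direct interference is governed by the probability that two APs in separate cliques transmit together. This probability determines the leading constant whenever it is small, and the limiting error when it is $o(1/\log^2 n)$ and $d=o(n)$. Hidden interference carries an additional cost, linear in $s$, which dominates once $s$ exceeds $d+1/p$.

Some questions remain. For fixed $d$ and $p$, we have located the constant only within the interval of Corollary 1. For the hidden graph, we have the exact constant only in the last regime of Corollary 2, and (3) weakens as $\rho\to1$.

## Appendix

Throughout, $y=1-p$.

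### A. Proof of Theorem 1

**Lemma 1.** If $e=\{i,j\}$ is not an edge and $w=|\mathcal N_i\cup\mathcal N_j|$, then $\pi_e\ge q_{1+w/2}^2$.

*Proof.* Let $w_1=|\mathcal N_i\setminus\mathcal N_j|$, $w_2=|\mathcal N_j\setminus\mathcal N_i|$ and $w_0=|\mathcal N_i\cap\mathcal N_j|$. Condition on $T_i=t\le p$ and $T_j=t'\le p$. Suppose that the timers in these three sets exceed $t$, $t'$ and $\min\{t,t'\}$, respectively.

The earlier of $i$ and $j$ then precedes all its neighbors. It transmits and silences the common neighbors. The later one precedes all its other neighbors, so it also transmits. The conditional probability of this event is
$$(1-t)^{w_1}(1-t')^{w_2}(1-\min\{t,t'\})^{w_0}\ge(1-t)^{w_1+w_0/2}(1-t')^{w_2+w_0/2}.$$
Integrating over $[0,p]^2$ and applying Cauchy–Schwarz to the integral defining $q_a$ gives
$$\pi_e\ge q_{1+w_1+w_0/2}\,q_{1+w_2+w_0/2}\ge q_{1+w/2}^2.\qquad\blacksquare$$

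Since $w\le\min\{2d,n-2\}$, we have $\pi_e\ge q_a^2$. Elimination never deletes a true edge, and it retains a nonadjacent pair $e$ with probability $(1-\pi_e)^k$. A union bound proves the theorem. $\blacksquare$

### B. Proof of Theorem 2

The upper bound follows from Theorem 1, because $a\le b+1$ and $q_{b+1}\ge q/(1+q)$ by (1).

For the lower bounds we use the following change of measure. Let $P\ll P'$, and let $\mathcal A$ be an event determined by $k$ independent observations and any independent randomization. Cauchy–Schwarz gives
$$P^{k}(\mathcal A)^2\le (P')^{k}(\mathcal A)\,\big(1+\chi^2(P\|P')\big)^k.\tag{4}$$

#### 1) The effect of one edge

For a nonadjacent pair $e=\{i,j\}$ of $G$, let $\mathcal B_e=\{\mathbf x:x_i=x_j=1\}$.

**Lemma 2.** The law $P_{G+e}$ vanishes on $\mathcal B_e$. Outside $\mathcal B_e$ it equals $(1+\Delta)P_G$, where $0\le\Delta\le p/y$. Setting $\Delta=0$ on $\mathcal B_e$, we have $\mathbb E_G\Delta=\pi_e$ and
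$$\chi^2(P_{G+e}\|P_G)=\pi_e+\mathbb E_G\Delta^2\le\pi_e/y.\tag{5}$$

*Proof.* Run the protocol on both graphs with the same timers. The new edge matters only if one endpoint is transmitting when the other would otherwise start. The runs therefore agree unless the run on $G$ ends in $\mathcal B_e$. Hence $P_{G+e}\ge P_G$ outside $\mathcal B_e$.

Suppose the run on $G$ ends in $\mathcal B_e$ and $T_i<T_j$. On $G+e$, AP $i$ transmits and $j$ is silent, so the run coincides with the run on $G-j$. The case $T_j<T_i$ is symmetric. Patterns with $x_i=x_j=0$ thus gain no mass.

The run on $G-j$ is independent of $T_j$. So a pattern with $x_i=1$ and $x_j=0$ gains mass at most $p\,P_{G-j}(\mathbf x)$. On the other hand, $P_G(\mathbf x)\ge y\,P_{G-j}(\mathbf x)$, by considering the event $T_j>p$. This proves $\Delta\le p/y$.

Conservation of mass gives $\mathbb E_G\Delta=\pi_e$. The likelihood ratio is $0$ on $\mathcal B_e$ and $1+\Delta$ elsewhere, which gives (5). $\blacksquare$

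#### 2) An edge between two cliques

Part (ii) of the next lemma is used in Appendix C.

**Lemma 3.** Suppose that two connected components of $G$ are cliques of size $b\ge2$, and that $e$ has one endpoint in each. Let $q=q_b$ and $\tilde P=P_G(\cdot\mid\mathcal B_e^c)$. There is an absolute constant $\kappa_0<1/2$ such that

(i) $\chi^2(P_{G+e}\|P_G)\le q^2(1+10q)$;

(ii) $\chi^2(\tilde P\|P_{G+e})\le q^2\min\{10q,\kappa_0\}$.

*Proof.* The other components are independent of the two cliques and have the same law throughout, so we ignore them. Under $P_G$, each clique is independently silent with probability $y^b$, and each of its members is the transmitter with probability $q$. In particular $\pi_e=q^2$.

We follow the displaced mass as in [1]. Write $e=\{i,j\}$. The event that both transmit in $G$ and $T_i<T_j$ has probability $q^2/2$. On this event, adding $e$ silences $j$. The clique of $j$ becomes silent if its other members have no packets. This accounts for mass $y^{b-1}qu$, where
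$$u=\frac1q\int_0^p(p-t)(1-t)^{b-1}\,dt\le p .$$
The remaining mass is shared equally among the $b-1$ patterns in which $i$ and another member of $j$'s clique transmit. The case $T_j<T_i$ is symmetric.

Let $r=2y^{b-1}u/q$. Then $r<1$, and $r$ is the fraction of the displaced mass that leaves a clique silent. On the two kinds of patterns, $\Delta$ equals
$$\Delta_1=\frac uy,\qquad\Delta_2=\frac{1-r}{2(b-1)},$$
and it is zero elsewhere. For every function $g$ we therefore have
$$\mathbb E_G[\Delta\, g(\Delta)]=q^2\big[r\,g(\Delta_1)+(1-r)\,g(\Delta_2)\big].\tag{6}$$

*Part (i).* Jensen's inequality gives
$$q\ge p(1-p/2)^{b-1}.\tag{7}$$
Since $(1-p/2)^2\ge\max\{y,1/4\}$, we get $q^2\ge p^2y^{b-2}/4$. Hence
$$r\Delta_1=2y^{b-2}u^2/q\le8q.$$
Next, $1/\Delta_2\ge2(b-1)\ge b$, and $1/\Delta_2\ge1/p-1$ by Lemma 2. Adding these and using (1) gives $\Delta_2\le2q$. Thus
$$r\Delta_1+(1-r)\Delta_2\le10q.\tag{8}$$
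Part (i) follows from (5), (6) and (8).

*Part (ii).* Define
$$\kappa=\frac{r\Delta_1}{1+\Delta_1}+\frac{(1-r)\Delta_2}{1+\Delta_2}.$$
By (8), $\kappa\le10q$. To bound $\kappa$ away from $1/2$, we first claim that
$$r(1+\Delta_1)=\frac{2y^{b-2}u(y+u)}{q}\le2 .$$
For $b\ge3$, this follows from $u\le p$, from $y+u\le1$, and from $q\ge py^{(b-1)/2}\ge py^{b-2}$, which is a consequence of (7). For $b=2$, we have $q=p(1+y)/2$ and $u=p(2+y)/(3(1+y))$, so
$$r(1+\Delta_1)=\frac{8(2+y)(1+y+y^2)}{9(1+y)^3}\le\frac{16}9 .$$

The claim gives $\Delta_1/(1+\Delta_1)\le1-r/2$. Also $\Delta_2\le(1-r)/2$. Therefore
$$\kappa\le r-\frac{r^2}2+\frac{(1-r)^2}{3-r}=\frac12-\frac{(1-r)^3}{2(3-r)}.\tag{9}$$
If $q\le1/40$, then $\kappa\le1/4$. Otherwise $b<40$ and $p>1/40$. For each of these finitely many $b$, the function $r$ is continuous and strictly below $1$ on $p\in[1/40,1]$, with value $0$ at $p=1$. So (9) gives $\kappa\le\kappa_0$ for an absolute constant $\kappa_0<1/2$.

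Finally, use $1/(1+\Delta)=1-\Delta+\Delta^2/(1+\Delta)$ and (6) to obtain
$$\chi^2(\tilde P\|P_{G+e})=\frac{1-2q^2+\kappa q^2}{(1-q^2)^2}-1=\frac{q^2(\kappa-q^2)}{(1-q^2)^2}.$$
This is at most $\kappa q^2$, because $\kappa\le1/2$ implies $\kappa-q^2\le\kappa(1-q^2)^2$. $\blacksquare$

#### 3) Completing the lower bound

Let $G_0$ consist of $N=\lfloor n/b\rfloor\ge2$ disjoint $b$-cliques, with any remaining APs isolated. For each pair $e$ joining two cliques, $G_0+e\in\mathcal G_d$. Since $n<(N+1)b$, the number of such pairs is
$$\binom N2b^2>\frac{N(N-1)}{2(N+1)^2}\,n^2\ge\frac{n^2}9 .$$
Suppose an estimator has error at most $\delta$ on $\mathcal G_d$. By (4) and Lemma 3(i),
$$\delta\ge\sum_eP_{G_0}^k(\hat G=G_0+e)\ge\frac{n^2}9(1-\delta)^2\exp\big(-kq^2(1+10q)\big).$$
Rearranging gives the lower bound. The asymptotic statement follows because $q\le\min\{p,1/b\}$. $\blacksquare$

### C. Proof of Theorem 3 and Corollary 1

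Write $q=q_d\le1/2$ and $\mu_n=\binom n2(1-q^2)^k$. The hypothesis implies
$$(1-q^2)^k=O(n^{-2}),\qquad kq^2\le2\log n+O(1).$$

#### 1) Construction of the graphs

Let $G_0$ consist of $N=\lfloor n/d\rfloor$ disjoint $d$-cliques, with any remaining APs isolated. Note that $N\to\infty$. Put
$$K=\big(1+q^2\min\{10q,\kappa_0\}\big)^k.$$
If $d\le\log^2n$, then $K=O(n^{2\kappa_0})$. If $d>\log^2n$, then $q\le1/d$ gives $K\to1$. In both cases $K=o(N)$. So $m=\lceil\sqrt{KN}\rceil$ satisfies $K=o(m)$ and $m=o(N)$.

Let $\mathcal M_m$ be the family of sets of $m$ edges between cliques that touch no clique twice. For $M\in\mathcal M_m$, the graph $G_0+M$ belongs to $\mathcal G_d$. Write $P_M$ for its pattern law. Let $\mathcal F_M$ be the set of pairs joining two untouched cliques. Its size does not depend on $M$:
$$|\mathcal F_M|=\binom{N-2m}2d^2=(1+o(1))\binom n2 .$$
For $e\in\mathcal F_M$, let $I_e$ indicate that the endpoints of $e$ never transmit together. Put $Z=\sum_{e\in\mathcal F_M}I_e$. Under $P_M^k$, the law of $Z$ does not depend on $M$, and $\mathbb EZ\to\mu$.

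#### 2) The probability that $Z=0$

We use Theorem 1 of [10] in the following form. Suppose each indicator $I_e$ has a neighborhood $\Gamma_e\ni e$ such that $I_e$ is independent of $(I_f)_{f\notin\Gamma_e}$. Then
$$|\mathbb P(Z=0)-e^{-\mathbb EZ}|\le\sum_e\sum_{f\in\Gamma_e}\mathbb EI_e\,\mathbb EI_f+\sum_e\sum_{f\in\Gamma_e\setminus\{e\}}\mathbb E[I_eI_f].$$

Take $\Gamma_e$ to be the pairs in $\mathcal F_M$ that touch one of the two cliques of $e$. Since $|\Gamma_e|\le2dn$, the first sum is $O(d/n)$. The second sum has two kinds of terms.

If $e\cup f$ contains two distinct APs of one clique, the two pairs cannot both be seen in one session. Then $\mathbb E[I_eI_f]=(1-2q^2)^k\le(1-q^2)^{2k}$, and these terms total $O(d/n)$.

Otherwise $e$ and $f$ share an AP and span three cliques. There are at most $n^3$ such terms, each equal to $(1-2q^2+q^3)^k$. For $q\le1/2$,
$$\frac{1-2q^2+q^3}{(1-q^2)^2}=1+\frac{q^3}{(1-q)(1+q)^2}\le1+\frac49q^2\le(1-q^2)^{-4/9}.$$
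These terms therefore total $O(n^3\cdot n^{-28/9})=o(1)$. We conclude that $\mathbb P(Z=0)\to e^{-\mu}$.

#### 3) Success is unlikely when $Z\ge1$

Fix an estimator, and let $\mathcal A_M$ be the event that it outputs $G_0+M$. Given $I_e=1$, the sessions are i.i.d. with law $P_M(\cdot\mid\mathcal B_e^c)$. Lemma 3(ii) and (4) give
$$P_M^k(\mathcal A_M\cap\{I_e=1\})\le(1-q^2)^k\sqrt{K\,P_{M+e}^k(\mathcal A_M)}.\tag{10}$$

Choose $M$ uniformly from $\mathcal M_m$, and then $e$ uniformly from $\mathcal F_M$. Then $M'=M+e$ is uniform on $\mathcal M_{m+1}$, and given $M'$, the edge $e$ is uniform among its $m+1$ edges. The events $\mathcal A_{M'-e}$ for $e\in M'$ are disjoint. Hence the mean of $P_{M+e}^k(\mathcal A_M)$ is at most $1/(m+1)$.

Sum (10) over $e$, average over $M$, and apply Jensen's inequality. The average success probability is at most
$$\mathbb P(Z=0)+\mu_n\sqrt{\frac K{m+1}}=e^{-\mu}+o(1).$$
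This bound is uniform over estimators, which proves the first assertion.

#### 4) The matching upper bound

Assume $q\log n\to0$, so that $kq^2\sim2\log n$. Put $k'=k-q^{-1}\log n$. By (1), $q_{d+1}^2\ge q^2(1-2q)$. Consequently
$$k'q_{d+1}^2\ge-k\log(1-q^2)-o(1),\qquad\text{so}\qquad\binom n2e^{-k'q_{d+1}^2}\le\mu+o(1).$$

Fix $G\in\mathcal G_d$ and observe a Poisson number of sessions with mean $k'$. The counts of the different patterns are then independent. For each nonadjacent pair, the event that it is seen transmitting together is increasing in these counts.

Harris's inequality [11] states that increasing events of independent real random variables are positively correlated. With Lemma 1, it shows that all nonadjacent pairs are seen with probability at least
$$\prod_{e\notin G}(1-e^{-k'\pi_e})\ge\big(1-e^{-k'q_{d+1}^2}\big)^{\binom n2}\ge e^{-\mu}-o(1).$$
By Chebyshev's inequality, the Poisson number exceeds $k$ with probability at most $k'/(k-k')^2=O(1/\log n)$. So elimination with $k$ sessions errs with probability at most $1-e^{-\mu}+o(1)$, uniformly in $G$. $\blacksquare$

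#### 5) Proof of Corollary 1

The upper bound follows from Theorem 1. For the lower bound, choose $A$ with $1-e^{-A}>\delta$, and let $k$ be the largest integer with $\mu_n\ge A$. Then $\mu_n\in[A,4A/3]$. Applying Theorem 3 along subsequences on which $\mu_n$ converges gives $R_D(k)>\delta$ for all large $n$. Since $R_D$ is nonincreasing, $k_D(\delta)>k$. $\blacksquare$

### D. Proof of Theorem 4

Summing over the nonadjacent pairs of $G$, and using (4) and (5), we obtain
$$\delta\ge\sum_eP_G^k(\hat G=G+e)\ge(1-\delta)^2\sum_e\exp(-k\pi_e/y).$$
The error of elimination after $k''\ge k/y$ sessions is at most
$$\sum_e(1-\pi_e)^{k''}\le\sum_e\exp(-k\pi_e/y)\le\frac{\delta}{(1-\delta)^2}.\qquad\blacksquare$$

### E. Proof of Theorem 5

**Lemma 4.** Let $\mathcal U\subseteq\mathcal V\setminus\{j\}$ satisfy $|\mathcal U|\le s$ and $|\mathcal S_j\setminus\mathcal U|=m\ge1$. Then
$$\mathbb P(Y_j=0,\ \mathbf X_{\mathcal U}=\mathbf 0)\ge\rho\,y^s\,q_{d+1}\,m\,q_{d+m}.$$

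*Proof.* Write $\mathcal W=\mathcal S_j\setminus\mathcal U=\{i_1,\dots,i_m\}$. For each $l$, apply Assumption 1(4) to $i_l$ and the set $\mathcal U\cup\{i_1,\dots,i_{l-1}\}$. The conditioning events are disjoint, so summing gives
$$\mathbb P(Y_j=0,\ \mathbf X_{\mathcal U}=\mathbf 0)\ge\rho\,\mathbb P(X_j=1,\ \mathbf X_{\mathcal W}\ne\mathbf 0,\ \mathbf X_{\mathcal U}=\mathbf 0).$$

With probability at least $y^s$, no AP in $\mathcal U$ is backlogged. Conditioning on this deletes $\mathcal U$ from the graph. In the remaining graph, for $i\in\mathcal W$, let $\mathcal E_i$ be the event that $T_i,T_j\le p$, that $i$ is first in $\mathcal W\cup\mathcal N_i$, and that $j$ precedes all of $\mathcal N_j$. These events are disjoint, and $\mathcal E_i$ implies $X_i=X_j=1$.

We have $j\notin\mathcal W\cup\mathcal N_i$ and $i\notin\mathcal N_j$. Given $T_i=t$ and $T_j=t'$, at most $d+m-1$ other timers must exceed $t$, and at most $d$ must exceed $t'$. A timer subject to both conditions satisfies them with probability $1-\max\{t,t'\}\ge(1-t)(1-t')$. Integration gives $\mathbb P(\mathcal E_i)\ge q_{d+m}q_{d+1}$. Summing over $i$ proves the lemma. $\blacksquare$

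The set $\mathcal S_j$ is always a hitting set. An error at $j$ therefore requires another hitting set $\mathcal U$ with $|\mathcal U|\le|\mathcal S_j|$. For such a set, $m=|\mathcal S_j\setminus\mathcal U|$ lies between $1$ and $s$, and $|\mathcal U\setminus\mathcal S_j|\le m$. For each $m$ there are at most $s^mn^m$ candidates.

A fixed candidate is a hitting set only if the event in Lemma 4 never occurs. Hence
$$\mathbb P(\hat{\mathcal S}_j\ne\mathcal S_j)\le\sum_{m=1}^s(ns)^m\exp\big(-k\rho y^sq_{d+1}\,mq_{d+m}\big).$$
We have $q_{d+m}\ge q_{d+s}$, and
$$mq_{d+m}=\frac m{d+m}\big(1-y^{d+m}\big)\ge q_{d+1}.$$
By the assumption on $k$, the exponent is thus at least $m\log(2ns)+\log(n/\delta)$ in absolute value. The sum is at most $\delta/n$, and a union bound over $j$ completes the proof. $\blacksquare$

### F. Proof of Theorem 6 and Corollary 2

Write $q=q_{d+1}\le1/3$. We use the same feedback law as the lower bound in [1]. A transmission of $j$ fails, independently, with probability exactly $\rho$ if at least one member of $\mathcal S_j$ transmits, and it succeeds otherwise. This law satisfies Assumption 1.

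#### 1) Two APs with the same neighbors

Form $L$ disjoint groups of $2d+s+2$ APs, and leave the other APs isolated. In $G_D$, each group is the disjoint union of

- a $(d+1)$-clique containing a designated AP $j$;
- a complete bipartite graph $K_{2,d}$, whose side of size two is $\{i,i'\}$;
- a set $\mathcal W$ of $s-1$ isolated APs.

Independently in each group, let $\mathcal S_j$ be $\mathcal W\cup\{i\}$ or $\mathcal W\cup\{i'\}$, with equal probability. All other APs have no hidden interferers.

If $i$ transmits, all neighbors of $i'$ are silent, so $i'$ transmits exactly when it is backlogged. If $i'$ is not backlogged, then $i$ is the center of a star with $d$ leaves and transmits with probability $q$. Thus $\mathbb P(X_i=1,X_{i'}=0)=yq$, and symmetrically with $i$ and $i'$ exchanged.

The two hypotheses give different feedback laws only when $X_j=1$, $\mathbf X_{\mathcal W}=\mathbf 0$ and $X_i\ne X_{i'}$. Their total variation distance in one session is therefore
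$$\tau=\rho\cdot q\cdot y^{s-1}\cdot2yq=2\rho y^sq^2\le2/9 .$$
By coupling, the Bayes error in one group is at least $(1-\tau)^k/2$. The posterior factors over the groups, so any estimator with error at most $\delta$ satisfies
$$1-\delta\le\exp\big(-L(1-\tau)^k/2\big).$$
For $\delta\le1/2$ this implies $(1-\tau)^k\le4\delta/L$. Since $-\log(1-\tau)\le3\tau/2$, inequality (2) follows.

#### 2) An unknown set of isolated interferers

Let $G_D$ consist of one $(d+1)$-clique containing $j$, and $n-d-1$ isolated APs. Let $\mathcal S_j=\mathcal S$ range over the $s$-subsets of the isolated APs. No other AP has hidden interferers. Write $P_{\mathcal S}$ for the law of $(\mathbf X,\mathbf Y)$.

Let $P_*$ be the auxiliary law with the same transmission patterns, under which every transmission of $j$ fails with probability $\rho$. The conditional feedback laws differ only on $\{X_j=1,\mathbf X_{\mathcal S}=\mathbf 0\}$, an event of probability $qy^s$. Hence
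$$\chi^2(P_{\mathcal S}\|P_*)=qy^s\frac{\rho}{1-\rho}.$$
For an estimator with error at most $\delta$, inequality (4) gives
$$1\ge\sum_{\mathcal S}P_*^k(\hat{\mathcal S}_j=\mathcal S)\ge\binom{n-d-1}s(1-\delta)^2\exp\left(-\frac{kqy^s\rho}{1-\rho}\right).$$
This is (3). $\blacksquare$

#### 3) Proof of Corollary 2

By (1), $1/q\asymp d+1/p$ and $1/q_{d+s}\le1/q+s$. Also $\log(2ns)\le2\log n$. Theorem 5 then gives the upper bound.

For $d+s\le\sqrt n$ and large $n$, we have $L\ge4n^{1/3}$ and $\binom{n-d-1}s\ge(\sqrt n/2)^s$. The logarithm in (2) is therefore at least $\frac13\log(n/\delta)$, and the one in (3) is at least $\frac s3\log n$. Averaging (2) and (3) gives the lower bound.

In the last regime, $1/q=o(s)$, $d<s$ eventually, and $\log s=o(\log n)$. The bounds of Theorem 5 and (3) are then both $(1+o(1))\,s\log n/(\rho y^sq)$. $\blacksquare$
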